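# The Evaluation Complexity of System Failure Probability Constraints with Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many black-box evaluations are needed to resolve a failure probability of size $q$ for a structure with $m\ge3$ standard normal variables and convex component safe sets. Let $\beta$ and $R$ be the upper $q$-quantiles of one variable and of the length of the random vector, and let $N^*=(1-\beta^2/R^2)^{-(m-1)/2}$. For series systems and a fixed small relative accuracy, the complexity is $(N^*)^{1+o(1)}$ as $N^*\to\infty$, uniformly in $m$ and $q$. The lower bound holds for all adaptive methods, even with derivatives. The upper bound is attained by a branching algorithm that uses only pass/fail tests. Up to polynomial factors in the other data, the same count holds for globally solving convex design problems for series systems, given a ball of strictly feasible designs. The estimation bound extends, with a factor $\exp(O(d(\log\log(1/q))^2))$, to systems with cut sets of size at most $d$ whose components are safe in the unit ball. When $m$ is proportional to $\log(1/q)$, $N^*$ is an explicit power of $1/q$, strictly smaller than the power needed by directional sampling.

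**Keywords** Reliability-based optimal design · System failure probability · Oracle complexity · Directional sampling · Splitting

## 1 Introduction

The design of a highly reliable structure leads to the problem

$$(\mathbf P)\qquad \min_{x\in\mathbb R^n}\{c(x)\mid p(x)\le q,\ x\in X\},\tag{1}$$

where $c$ is a cost, $X$ is a set of admissible designs, and $q$ is small. Following Royset and Polak [1], let $u$ be a standard normal $m$-vector and let $p(x)=\mathbb P[u\in\mathcal F(x)]$, where

$$\mathcal F(x)=\bigcup_{i\in\mathbf I}\bigcap_{k\in\mathbf C_i}\{u\in\mathbb R^m\mid g_k(x,u)\le0\}.\tag{2}$$

There are finitely many performance functions $g_k$, and each cut set $\mathbf C_i$ has between $1$ and $d$ elements. The case $d=1$ is a *series system*. Evaluating the $g_k$ usually requires a structural analysis, so the number of evaluations is the natural measure of work.

The algorithm in [1] samples directions on the unit sphere and integrates along rays, an approach that goes back to [2, 3]. It is proved to converge, but its work is not bounded. This leaves a basic question. How many evaluations does a small failure probability require, and does directional sampling attain that number?

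We answer this question when the component safe sets are convex, the usual setting of the theory of directional sampling [4, 5]. Let $Q(r)=\mathbb P[u_1\ge r]$ and $T(r)=\mathbb P[\|u\|\ge r]$, and define

$$Q(\beta)=T(R)=q,\qquad N^*=\big(1-\beta^2/R^2\big)^{-(m-1)/2}.\tag{3}$$

Let $m\ge3$ and $q\le1/10$. Every algorithm needs $2N^*/3$ evaluations in the worst case to estimate $\min\{p(x),2q\}$ within $q/8$ (Theorem 5.1). For series systems, $N^*\exp(O(\log^2(2+\log N^*)))$ evaluations suffice (Theorem 4.1). No smoothness, design point, or bound on the number of failure modes is required. Theorem 4.1 also covers general systems whose components are safe in the unit ball, with the larger factor stated in the abstract. Theorem 4.2 solves convex instances of $(\mathbf P)$ with $d=1$ and a known ball of strictly feasible designs.

For example, if $m\sim2\log(1/q)$, then standard Monte Carlo needs about $q^{-1}$ evaluations and directional sampling needs at least about $q^{-0.69}$. The optimal number is about $q^{-0.38}$.

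Earlier guarantees are of a different kind. Directional sampling never has larger variance than standard Monte Carlo, but its advantage vanishes as redundant dimensions are added [5]. Importance sampling has nonasymptotic relative error bounds when the failure mass lies near a known design point at which the boundary is smooth [6]. Optimal absolute error rates are known for Lipschitz performance functions in fixed dimension [7]. Scenario approximations can use sample sizes logarithmic in $1/q$, at the price of conservative designs [8]. We know of no earlier matching bounds in $m$ and $q$ jointly.

Our algorithm is a splitting method, like subset simulation [9] and its spherical and directional variants [10, 11]. It requires no Markov chain to mix. Its analysis rests instead on an expansion inequality for failing directions, which we derive from the information identity of [12]. We also use the repeated-trial weights of [13] and the optimization method of [14]. The lower bound uses the classical device of hiding a cap in a ball (see, e.g., [15]). The ball is essentially the artificial performance function of [1].

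Section 2 proves the expansion inequality. Section 3 presents a search procedure, which Sect. 4 turns into algorithms for estimation and optimization. Section 5 gives lower bounds, and Sect. 6 evaluates $N^*$ in three regimes.

## 2 Failure Probability

Throughout, $m\ge3$, $0<q\le1/10$, and $\nu=m-1$. The letter $C$ denotes absolute constants that may change between occurrences. A *test* determines whether $u\in\mathcal F(x)$ for one pair $(x,u)$.

**Assumption 2.1** At the design $x$:

(i) Each $g_k(x,\cdot)$ is continuous, and its safe set $\{u\mid g_k(x,u)>0\}$ is convex.

(ii) If $d\ge2$, each safe set contains the open unit ball.

Part (i) holds if $g_k(x,\cdot)$ is concave. Given (i), part (ii) holds if each component fails with probability at most $0.15$.

Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb B\subset\mathbb R^m$. Let $\mathrm{Cap}(v,a)=\{w\in\mathbb B\mid v^Tw\ge a\}$, and let $S(a)$ be its measure. For $a\in[0,1)$ and $h\ge0$, we define

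$$\psi(a)=-\tfrac\nu2\log(1-a^2),\qquad \Psi_a(h)=-\tfrac\nu2\log\big(1-a^2+a^2e^{-2h/\nu}\big).\tag{4}$$

The function $\Psi_a$ is nondecreasing and 1-Lipschitz, $\Psi_a(0)=0$, and $\Psi_a(\psi(a'))=\psi(aa')$. We set $\ell(r)=\log(T(r)/q)$ and $\Lambda=\log N^*=\psi(\beta/R)$, and

$$(\Omega,r_{\min})=\begin{cases}(2+\Lambda,\ Q^{-1}(2q)),&d=1,\\ (\log(1/q),\ 1),&d\ge2.\end{cases}\tag{5}$$

Since $\Omega\ge2$, constants can be absorbed in powers of $\Omega$. The following elementary estimates are proved in the Appendix.

**Lemma 2.1**

(i) *The area of $\mathbb B$ is at most $3\sqrt m$ times the volume of the unit ball of $\mathbb R^\nu$, and $e^{-\psi(a)}/(3\sqrt m)\le S(a)\le e^{-\psi(a)}/2$.*

(ii) *The function $s\mapsto-\log T(\sqrt s)$ is convex and increasing, with slope at most $1/2$.*

(iii) *If $\beta^2\le m$, then $\log(1/q)\le C\Lambda$. If $\beta^2>m$, then $m\log(2R^2/m)+R^2-\beta^2\le C\Lambda$.*

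(iv) *If $m>\beta^6$, then $1/q\le C\Omega N^*$.*

(v) *If $m\le\beta^6$, then $m\le C\Omega^3$ and $\log R\le C\Omega$. If also $d\ge2$, then $R\le\Omega^C$.*

(vi) *$\ell(r_{\min})\le C\Omega$.*

By (iv), standard Monte Carlo suffices when $m>\beta^6$. From here through Proposition 4.1, we fix $x$ and suppose that **Assumption 2.1 holds, $m\le\beta^6$, and $0\notin\mathcal F(x)$**.

Let $A(r)=\{w\in\mathbb B\mid rw\in\mathcal F(x)\}$. For $w\in A(r)$, choose a cut set that fails at $rw$, and separate $rw$ from each of its safe sets. This gives at most $d$ unit vectors $\theta_k$ such that

$$\{u\mid\theta_k^T(u-rw)\ge0\text{ for all }k\}\subset\mathcal F(x),\qquad\theta_k^Tw>0.\tag{6}$$

If $d\ge2$, then moreover $\theta_k^Tw\ge1/r$, and so $r\ge1$. These choices, and the related ones below, can be made Borel measurable in $w$, e.g., by lexicographic selection. By (6), $A(r)$ increases with $r$. Hence

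$$\sigma(A(r))\,T(r)\le p(x).\tag{7}$$

We show that every subset of $A(r)$ spreads to larger radii nearly as fast as the failing cap of a half-space does. The first step is an entropy power inequality on the sphere.

**Lemma 2.2** *Let $W$ have a distribution $\mu$ with $d\mu/d\sigma\le e^h$, and let $Z$ be an independent standard normal $m$-vector. Then, for $s\ge0$,*

$$J(s):=-\mathbb E\log\int\exp\big(w^T(sW+\sqrt sZ)-s\big)\,\mu(dw)\ \ge\ \frac\nu2\log\Big(1+\frac s\nu e^{-2h/\nu}\Big).\tag{8}$$

*Proof* Let $D(\lambda)$ be the relative entropy of a distribution $\lambda$ with respect to $\sigma$. For $\|\xi\|<1$, the function $(1-\|\xi\|^2)^{\nu/2}(1-\xi^Tw)^{-\nu}$ is a probability density with respect to $\sigma$. This follows from the substitution $t\mapsto(t-\|\xi\|)/(1-\|\xi\|t)$ in $\int_{-1}^1(1-t^2)^{\nu/2-1}dt$.

Let $\lambda\ll\sigma$ have mean $\xi$. Its relative entropy with respect to this density is nonnegative. Together with Jensen's inequality, this gives

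$$D(\lambda)\ge\tfrac\nu2\log(1-\|\xi\|^2)-\nu\int\log(1-\xi^Tw)\,\lambda(dw)\ge\psi(\|\xi\|).\tag{9}$$

Now, $J(s)$ is the mutual information between $W$ and $Y=\sqrt sW+Z$. Let $\mu_Y$ be the conditional distribution of $W$, with mean $\xi_Y$. The identity of Guo, Shamai and Verdú [12], valid for every square-integrable $W$, states that $J'(s)=\frac12\mathbb E\|W-\xi_Y\|^2$. Here this equals $\frac12\mathbb E(1-\|\xi_Y\|^2)$.

Also, $\mathbb ED(\mu_Y)=J(s)+D(\mu)\le J(s)+h$. By Jensen's inequality and (9),

$$J'(s)\ge\tfrac12\exp\big(-\tfrac2\nu\,\mathbb E\psi(\|\xi_Y\|)\big)\ge\tfrac12e^{-2(J(s)+h)/\nu}.$$

Thus $(e^{2J/\nu})'\ge e^{-2h/\nu}/\nu$. Since $J(0)=0$, (8) follows. □

Next, we move a failing direction outward, almost parallel to the hyperplanes in (6). The move depends on the unknown failure domain. Nevertheless, convexity allows us to compare it with independent normal noise.

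**Lemma 2.3** *Suppose that $r,r'>0$ and $r^2+2\le r'^2\le R^2$. Put $a=r/r'$ and $b=\sqrt{1-a^2}$. Let $\mu$ be a distribution on $A(r)$ with $d\mu/d\sigma\le e^h$, and let $\Gamma(v)=b^{-\nu}\mu(\mathrm{Cap}(v,a))$. Then there is a random direction $V\in A(r')$ whose density with respect to $\sigma$ is at most $\Omega^{Cd}\,\Gamma$, and*

$$\mathbb E\log\Gamma(V)\le\Psi_a(h)+Cd\log\Omega.\tag{10}$$

*Proof* First, we construct $V$. Let $d'=\min\{d,\nu\}$, $\nu'=\nu-d'$, and $\tau=1/(2\nu(1+\log R))$. Then $b\ge1/R$, and $\tau\ge\Omega^{-C}$ by Lemma 2.1(v).

For $w\in A(r)$, split $w^\perp$ orthogonally as $E_w\oplus E'_w$, where $E_w$ has dimension $d'$ and contains the projections of the $\theta_k$ on $w^\perp$. Draw $W$ from $\mu$. Given $W=w$, draw independently:

- $y$, uniformly from the centered ball of radius $(1-\tau)b$ in $E'_w$;
- $z$, uniformly from the centered ball of radius $\tau b^2/(2r)$ in $E_w$ if $d\ge2$. If $d=1$, draw $z$ instead from a segment in $E_w$ that starts at $0$, has length $\tau b$, and satisfies $\theta_k^Tz\ge0$.

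Set $V=\zeta W+y+z$, where $\zeta=(1-\|y\|^2-\|z\|^2)^{1/2}$. Since $\|z\|\le\tau b$, we have $\zeta^2\ge a^2+\tau b^2$, and hence $\zeta-a\ge\tau b^2/2$. Therefore,

$$\theta_k^T(r'V-rW)=r'\big[(\zeta-a)\theta_k^TW+\theta_k^Tz\big]\ge0.$$

By (6), $V\in A(r')$.

Second, we bound the density. A ball in $w^\perp$ lies in the product of the balls of the same radius in $E_w$ and $E'_w$. Also, $(1-\tau)^{\nu'}\ge1/2$. Hence, given $W=w$, the vector $y+z$ is uniform on a subset of the ball of radius $b$ in $w^\perp$ whose relative volume is at least

$$\tau/4\quad\text{if }d=1,\qquad \tfrac12\big(\tau b/(2r)\big)^{d'}\quad\text{if }d\ge2.$$

By Lemma 2.1(v), this is at least $\Omega^{-Cd}$. Projection on $w^\perp$ does not increase area. By Lemma 2.1(i), the conditional density of $V$ is thus at most $\Omega^{Cd}b^{-\nu}$. It vanishes outside $\mathrm{Cap}(w,a)$, so integration over $w$ gives the density bound.

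Finally, consider (10). It is equivalent to

$$\mathbb E\log\mu(\mathrm{Cap}(V,a))\le-J_0+Cd\log\Omega,\qquad J_0=\tfrac\nu2\log\big(1+a^2b^{-2}e^{-2h/\nu}\big).\tag{11}$$

Note that $J_0\le\nu\log(1/b)\le\nu\log R$. If $\nu<2d$, then $d\ge2$ and $J_0\le Cd\log\Omega$, so (11) is trivial.

Suppose that $\nu\ge2d$, so that $\nu'\ge\nu/2$. Put $\nu_0=\nu'^2/(\nu'+1)$, $\gamma=a\nu_0/b^2$, and

$$G(v)=\log\int e^{\gamma(w^Tv-a)}\mu(dw),\qquad v\in\mathbb R^m.$$

This function is convex and $\gamma$-Lipschitz. It satisfies $G(v)\le\gamma(\|v\|-a)$, and $G(v)\ge\log\mu(\mathrm{Cap}(v,a))$ on $\mathbb B$. The first two properties give

$$G(V)\le\gamma(\zeta-a)+\tau G(aW+y+z/\tau)+(1-\tau)G(aW+y).\tag{12}$$

We have $\zeta-a\le(b^2-\|y\|^2)/(2a)$ and $\mathbb E\|y\|^2=(1-\tau)^2b^2\nu'/(\nu'+2)$. Hence the first term in (12) has mean at most $\nu_0(\tau+1/(\nu'+2))\le3/2$. Since $\|aW+y+z/\tau\|^2\le a^2+2b^2$, the second term is at most $\tau\gamma b^2/a\le1/2$.

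For the third term, condition on $W$. Let $Z'$ be the projection on $E'_W$ of an independent standard normal vector $Z$, and let $\Theta=Z'/\|Z'\|$. The means of the chi distributions with $\nu'$ and $\nu'+1$ degrees of freedom have product $\nu'$, and the second is at most $\sqrt{\nu'+1}$. So $\mathbb E\|Z'\|\ge\sqrt{\nu_0}$, and

$$\mathbb E\big[bZ/\sqrt{\nu_0}\ \big|\ W,\Theta\big]=b'\Theta\quad\text{for some }b'\ge b.$$

The average of $G(aW+t\Theta)$ over $\Theta$ is even and convex in $t$, hence nondecreasing for $t\ge0$. The vector $y$ is rotationally invariant in $E'_W$, with $\|y\|\le b'$. Thus, by Jensen's inequality,

$$\mathbb EG(aW+y)\le\mathbb EG(aW+b'\Theta)\le\mathbb EG\big(aW+bZ/\sqrt{\nu_0}\big)=-J(a^2\nu_0/b^2).$$

By Lemma 2.2, this is at most $-J_0+\frac\nu2\log(\nu/\nu_0)$. Since $\nu/\nu_0=(1+d/\nu')(1+1/\nu')$, it is at most $-J_0+d+1$. As $\tau J_0\le1/2$, (12) yields $\mathbb EG(V)\le-J_0+d+4$. This proves (11). □

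Let $\mathcal K_af(v)$ be the average of $f$ over $\mathrm{Cap}(v,a)$. We can now prove the expansion inequality.

**Proposition 2.1** *Let $r,r',a$ be as in Lemma 2.3. Let $f:\mathbb B\to[0,1]$ be measurable and vanish outside $A(r)$, with $\int f\,d\sigma=\delta e^{-h}$, where $h\ge0$ and $\delta\in(0,1]$. Then, with $h'=\Psi_a(h)$,*

$$\int_{A(r')}\min\{1,e^{h-h'}\mathcal K_af\}\,d\sigma\ \ge\ \frac{\Omega^{-Cd}\,\delta e^{-h'}}{1+h+\log(1/\delta)}.\tag{13}$$

*Proof* Apply Lemma 2.3 to the distribution with density $e^hf/\delta$, and let $\varphi$ be the density of $V$. Since $\Psi_a$ is 1-Lipschitz, there is a $B=\Omega^{Cd}$ such that $\varphi\le B\Gamma$ and $U=\log(B\Gamma(V))$ has mean at most $h'+\log(1/\delta)+2\log B$.

Since $U\ge\log\varphi(V)$ and $-\varphi\log\varphi\le1$, the negative part of $U$ has mean at most $1$. Its positive part therefore has mean at most

$$t=h'+\log(1/\delta)+2\log B+1.$$

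Markov's inequality gives

$$\int_{A(r')}\min\{e^{t+1},B\Gamma\}\,d\sigma\ge\mathbb P[U\le t+1]\ge\frac1{t+1}.$$

By Lemma 2.1(i), $\mathcal K_af\ge\delta e^{-h}\Gamma$. Hence the integrand in (13) is at least $\delta e^{-h'}(eB)^{-2}\min\{e^{t+1},B\Gamma\}$. Since $h'\le h$, the result follows. □

## 3 Algorithm Model

To explore $A(r_0)$, we start on a larger sphere, where failures are easier to find, and branch inward. The radii do not depend on the performance functions.

Let $\bar\Lambda=\Lambda+\log(3\sqrt m)+1$. Given $r_0\ge r_{\min}$, set $h_0=\max\{\ell(r_0),0\}$. As long as $h_j>\bar\Lambda$, define $r_{j+1}$, $a_j$ and $h_{j+1}$ by

$$\ell(r_{j+1})=h_j-\bar\Lambda,\qquad a_j=r_j/r_{j+1},\qquad h_{j+1}=\Psi_{a_j}(h_j).\tag{14}$$

Let $L$ be the first index with $h_L\le\bar\Lambda$.

**Lemma 3.1** *The recursion is well defined, with $r_j^2+2\le r_{j+1}^2\le R^2$ for $j<L$. Moreover, $h_j\le C\Omega$ for all $j$, and $L\le C\log\Omega$.*

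*Proof* By Lemma 2.1(vi), $h_0\le C\Omega$. We may suppose that $h_0>\bar\Lambda$. Define $\rho\in(0,r_0)$ by $\psi(\rho/r_0)=h_0$, and let

$$F(t)=\psi\big(\rho/\ell^{-1}(t)\big)-\bar\Lambda,\qquad 0\le t\le h_0.$$

By Lemma 2.1(ii), $\ell^{-1}(t)^2$ is concave in $t$. The function $s\mapsto\psi(\rho/\sqrt s)=\frac\nu2\log(s/(s-\rho^2))$ is convex and decreasing. Hence $F$ is convex.

We claim that $F(0)\le-1$. This is clear if $\rho\le\beta$. Otherwise $r_0>\beta$, and $q=Q(\beta)\ge S(\beta/r_0)T(r_0)$. Lemma 2.1(i) then gives

$$\psi(\rho/r_0)\le\psi(\beta/r_0)+\log(3\sqrt m).$$

Applying $\Psi_{r_0/R}$, we obtain $\psi(\rho/R)\le\Lambda+\log(3\sqrt m)$, which is the claim.

Since also $F(h_0)=h_0-\bar\Lambda$, convexity shows that $F(t)\le t-1$ and that $F(t)/t$ is nondecreasing. Put $t_j=\ell(r_j)$. By induction, $h_j=\psi(\rho/r_j)\le h_0$, and $0<t_{j+1}=F(t_j)\le t_j-1$ for $j<L$. With Lemma 2.1(ii), this proves the bounds on the radii.

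Next, $h_1\le C_1\bar\Lambda$ for an absolute constant $C_1$. If $\beta^2\le m$, this follows from $h_1\le\log(1/q)$ and Lemma 2.1(iii). Otherwise, we use $r_1^2-\rho^2\ge r_1^2-r_0^2\ge2\bar\Lambda$. It gives $h_1\le\frac\nu2\log(R^2/(2\bar\Lambda))\le C\Lambda$, again by Lemma 2.1(iii).

Suppose that $L\ge2$. If $t_0\le(2C_1+1)\bar\Lambda$, then $t_1/t_0\le1-1/(2C_1+1)$. Otherwise, $t_2/t_1\le1/2$. The ratios $t_{j+1}/t_j$ do not increase, so in both cases $t_j$ decays geometrically from

$$t_2\le\min\{C_1\bar\Lambda,\log(1/q)\}\le C\Omega.$$

The recursion stops at the latest when $t_j\le1$. □

**Algorithm Model for Searching $A(r_0)$**

*Parameters* $\delta\in(0,1)$ and $M=\delta^{-3}\exp(C_0d\log^2\Omega)$, where $C_0$ is a sufficiently large absolute constant.

*Data* The quantities (14).

*Step 0* Draw a Poisson number, with mean $Me^{h_L}$, of independent directions from $\sigma$. These are the nodes of level $L$. Set $j=L$.

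*Step 1* Test each node $v$ of level $j$, and retain it if $v\in A(r_j)$. If $j=0$, return the retained nodes, called *survivors*.

*Step 2* Independently give each retained node $v$ a Poisson number of children, with mean $e^{h_{j-1}-h_j}$, each uniform on $\mathrm{Cap}(v,a_{j-1})$. These are the nodes of level $j-1$. Replace $j$ by $j-1$, and go to Step 1.

**Proposition 3.1**

(i) *If $p(x)\le2q$, then the expected number of nodes is at most $2(L+1)Me^{\bar\Lambda}$, and the expected number of survivors is at most $2M$.*

(ii) *For any value of $p(x)$, each measurable set $A'\subset A(r_0)$ with $\sigma(A')\ge\delta e^{-h_0}$ contains a survivor with probability at least $1/2$.*

*Proof* First, consider (i). The cap kernels are symmetric, so they preserve $\sigma$. Hence the nodes of level $j$ have intensity at most $Me^{h_j}\sigma$. By (7), $\sigma(A(r))\le\min\{1,2e^{-\ell(r)}\}$, which bounds the number of survivors. For $j<L$, the expected number of nodes of level $j$ is at most $Me^{h_j}\sigma(A(r_{j+1}))\le2Me^{\bar\Lambda}$, by (14). At level $L$, it is at most $Me^{\bar\Lambda}$.

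Now, consider (ii). The case $L=0$ is immediate. Let $f_j(v)$ be the probability that a node $v$ of level $j$ produces a survivor in $A'$. Then $f_0=\mathbf 1_{A'}$ and

$$f_{j+1}=\mathbf 1_{A(r_{j+1})}\Big(1-\exp\big(-e^{h_j-h_{j+1}}\mathcal K_{a_j}f_j\big)\Big).$$

Put $\delta_j=\min\{1,e^{h_j}\int f_j\,d\sigma\}$. Apply Proposition 2.1 to the multiple of $f_j$ with integral $\delta_je^{-h_j}$. Using $1-e^{-t}\ge\frac12\min\{1,t\}$ and Lemma 3.1, we obtain

$$\delta_{j+1}\ge\frac{\Omega^{-Cd}\delta_j}{1+\log(1/\delta_j)}\ge\frac{\Omega^{-Cd}}L\,\delta_j^{1+1/L}.$$

Since $(1+1/L)^L\le3$ and $L\le C\log\Omega$, iteration gives $\delta_L\ge\delta^3\exp(-C_0d\log^2\Omega)=1/M$. The required probability is at least $1-e^{-M\delta_L}>1/2$. □

## 4 Implementation

The survivors are not uniformly distributed on $A(r_0)$, so they must be weighted. We obtain the weights by simulation.

We *abort* a run of the algorithm model as soon as it has more than $40(L+1)Me^{\bar\Lambda}$ nodes or more than $40M$ survivors. By Proposition 3.1(i), the abort probability is at most $1/10$ if $p(x)\le2q$.

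A *trial at $w$* is performed as follows. Set $v_0=w$, and draw $v_{j+1}$ uniformly from $\mathrm{Cap}(v_j,a_j)$ for $j<L$. If some $v_j\notin A(r_j)$, the trial is unsuccessful. Otherwise, make a fresh run in which $v_L$ is an additional node of level $L$ and each $v_{j-1}$ is an additional child of $v_j$. The added nodes also receive their usual Poisson offspring. The trial is successful if this run is not aborted.

Let $H=\lceil4M/\delta\rceil$. Make one ordinary run, and set $\Xi=0$ if it is aborted. Otherwise, at each survivor $w$, perform independent trials until one succeeds or $H$ trials have been made. Let $n_w$ be the number of trials made, and set

$$\Xi=\frac1M\sum_{\text{survivors }w}n_w\ \in[0,40H].\tag{15}$$

**Proposition 4.1** *Let $\xi=e^{h_0}\sigma(A(r_0))$. If the abort probability of an ordinary run is at most $1/4$, then $(1-\delta)\xi-\delta\le\mathbb E\,\Xi\le\xi$.*

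*Proof* Let $s(w)$ be the success probability of a trial at $w$. Mecke's formula ([16], Theorem 4.1) states that a Poisson process $\Pi$ with intensity measure $\lambda$ satisfies

$$\mathbb E\sum_{v\in\Pi}\Phi(v,\Pi)=\int\mathbb E\,\Phi(v,\Pi\cup\{v\})\,\lambda(dv)$$

for every nonnegative measurable $\Phi$. Apply it successively along the ancestral line $v_L,\dots,v_0$ of a survivor. Each application adds one node of the line to the run.

By symmetry of the cap kernels, the resulting measure on lines is $Me^{h_0}$ times the law of the line in a trial with $v_0$ drawn from $\sigma$. Hence, for measurable $f\ge0$,

$$\mathbb E\Big[\mathbf 1_{\{\text{no abort}\}}\sum_{\text{survivors }w}f(w)\Big]=Me^{h_0}\int_{A(r_0)}f\,s\,d\sigma.\tag{16}$$

The set $\{w\in A(r_0)\mid s(w)<1/(4M)\}$ has measure less than $\delta e^{-h_0}$. Otherwise, let $f$ be the indicator of a subset with exactly that measure. By Proposition 3.1(ii), the left side of (16) is at least $1/2-1/4$. The right side is at most $\delta/4$, a contradiction.

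Since $s(w)\,\mathbb En_w=1-(1-s(w))^H$, (16) gives

$$\mathbb E\,\Xi=e^{h_0}\int_{A(r_0)}\big(1-(1-s)^H\big)\,d\sigma.$$

Outside the exceptional set, $(1-s)^H\le e^{-1/\delta}\le\delta$. The result follows. □

**Algorithm for Estimating $p(x)$**

*Parameters* $\epsilon,\alpha\in(0,1/2]$ and $\eta=\epsilon/10$.

*Step 0* If $m>\beta^6$, return the smaller of $2q$ and the failure frequency in $\lceil C\epsilon^{-2}q^{-1}\log(1/\alpha)\rceil$ normal samples. Otherwise, test the origin, and return $2q$ if $0\in\mathcal F(x)$.

*Step 1* Define radii by $r^{(1)}=r_{\min}$ and $T(r^{(i+1)})=e^{-\eta}T(r^{(i)})$. Let $N_r$ be the first index with $T(r^{(N_r)})\le\eta q$. Set $\delta=\eta/N_r$.

*Step 2* For each $i\le N_r$, take $r_0=r^{(i)}$ and compute the mean $\bar\Xi_i$ of $N_s=\lceil C(H/\delta)^2\log(N_r/\alpha)\rceil$ independent copies of (15). If, for some $i$, more than a sixth of the ordinary runs are aborted, return $2q$.

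*Step 3* Return $\min\{2q,\tilde p\}$, where

$$\tilde p=(1-e^{-\eta})\sum_{i\le N_r}\min\{q,T(r^{(i)})\}\,\bar\Xi_i.$$

**Theorem 4.1** *Suppose that $m\ge3$, $q\le1/10$, and Assumption 2.1 holds at $x$. Then, with probability at least $1-\alpha$, the output $\hat p$ satisfies*

$$\big|\hat p-\min\{p(x),2q\}\big|\le\epsilon q.$$

*The number of tests never exceeds*

$$N^*\exp(Cd\log^2\Omega)\,\epsilon^{-C}\log(1/\alpha),\tag{17}$$

*where $\Omega=2+\log N^*$ if $d=1$, and $\Omega=\log(1/q)$ if $d\ge2$.*

*Proof* If $m>\beta^6$, the result follows from Bernstein's inequality and Lemma 2.1(iv). If $0\in\mathcal F(x)$, then $d=1$ and $\mathcal F(x)$ contains a half-space through the origin. Hence $p(x)\ge1/2$ and the output is correct.

In the remaining case, Lemma 2.1(vi) gives $N_r\le C\Omega/\eta^2$. There are at most $N_rN_s(1+40MH)$ runs and trials. Each uses at most $C(L+1)Me^{\bar\Lambda}$ tests, and $e^{\bar\Lambda}\le\Omega^CN^*$. This proves (17).

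By Hoeffding's inequality, with probability at least $1-\alpha$, every $\bar\Xi_i$ is within $\delta$ of its mean and every abort frequency is within $1/20$ of its mean. Suppose that this occurs. If the algorithm stops in Step 2, some abort probability exceeds $1/10$. Then $p(x)>2q$, and the output is correct. Otherwise, all abort probabilities are at most $1/4$, and Proposition 4.1 applies at every radius.

Let $p'=\mathbb P[u\in\mathcal F(x),\ \|u\|\ge r_{\min}]$ and

$$\Sigma=(1-e^{-\eta})\sum_{i\le N_r}T(r^{(i)})\,\sigma(A(r^{(i)})).$$

Since $A(r)$ increases with $r$, we have $\Sigma\le p'\le e^\eta\Sigma+\eta q$. Since $T(r_0)e^{-h_0}=\min\{q,T(r_0)\}$, Proposition 4.1 gives $(1-\delta)\Sigma-2\eta q\le\tilde p\le\Sigma+\eta q$. Therefore,

$$(1-2\eta)p'-3\eta q\le\tilde p\le p'+\eta q,$$

and $|\hat p-\min\{p',2q\}|\le7\eta q$.

It remains to replace $p'$ by $p(x)$. They are equal unless $d=1$ and $\mathcal F(x)$ has a point of norm less than $r_{\min}$. In that case, (6) shows that $\mathcal F(x)$ contains a half-space at distance $r_{\min}$ from the origin. Then $p(x)\ge p'\ge Q(r_{\min})=2q$, so the truncated values agree. □

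We now turn to $(\mathbf P)$. Operations involving only $c$ and $X$ are not counted.

**Assumption 4.1** We assume that:

(i) $d=1$, and each $g_k$ is concave on $X\times\mathbb R^m$.

(ii) The cost $c$ is convex and 1-Lipschitz. The set $X$ is closed and convex, and lies within distance $1$ of a known point $x_0$.

(iii) For a known $\rho_0\in(0,1]$, every $x$ with $\|x-x_0\|\le\rho_0$ belongs to $X$ and satisfies $p(x)\le q/2$.

An *$\epsilon$-solution* is a feasible design whose cost exceeds the infimum in $(\mathbf P)$ by at most $\epsilon$.

**Theorem 4.2** *Suppose that $m\ge3$, $q\le1/10$, $\epsilon\in(0,1/2]$, and Assumption 4.1 holds. Then an $\epsilon$-solution can be found with probability at least $2/3$, using at most*

$$N^*\exp\big(C\log^2(2+\log N^*)\big)\,\big(n/(\rho_0\epsilon)\big)^C\tag{18}$$

*tests.*

*Proof* We may take $c$ linear. Indeed, we can add a variable in $[c(x),c(x_0)+2]$, recenter at $(x_0,c(x_0)+1)$, and rescale. This changes $\rho_0$ and $\epsilon$ by constant factors. By Prékopa's theorem that marginals of log-concave functions are log-concave [17], $-\log(1-p)$ is convex on $X$. Hence the feasible set $Y$ is convex.

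We use Theorems 14 and 15 of [14]. They apply to a convex set lying between concentric balls of radii $\rho_0$ and $1$, and to a 1-Lipschitz linear cost. With probability $1-\epsilon_1$, they give a point within $\epsilon_1$ of the set whose cost exceeds the infimum by at most $\epsilon_1$. The expected number of oracle calls is polynomial in $n$ and $\log(1/(\rho_0\epsilon_1))$. With $\delta_1=(\rho_0\epsilon_1/n)^C$, the oracle must, with probability $1-\delta_1$, make one of two assertions correctly: the query point is within $\delta_1$ of the set, or its $\delta_1$-ball is not contained in the set.

To build this oracle, reject every $x\notin X$. For $x\in X$, apply Theorem 4.1 with accuracy $\delta_1/5$ and $\alpha=\delta_1$. Suppose that the estimate is accurate. If $\hat p>(1+\delta_1/5)q$, then $x\notin Y$.

Otherwise, $p(x)\le(1+2\delta_1/5)q$. The function $t\mapsto-\log(1-t)$ has slope between $1$ and $5/4$ on $[0,1/5]$. Convexity and $p(x_0)\le q/2$ therefore give $(1-\delta_1)x+\delta_1x_0\in Y$. So $x$ is within $\delta_1$ of $Y$.

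Take $\epsilon_1=\rho_0\epsilon/10$, and stop the method at ten times the bound on its expected number of calls. With probability at least $2/3$, it returns a point $x$ as above. Let $\lambda=2\epsilon_1/\rho_0$. The point $(x+\lambda x_0)/(1+\lambda)$ is a convex combination of a point of $Y$ and a point of the ball in Assumption 4.1(iii), so it is feasible. Its excess cost is at most $\epsilon_1+2\lambda\le\epsilon$. □

## 5 Lower Bounds

We now allow much more information than a test provides. An *evaluation* at $(x,u)\in X\times\mathbb R^m$ returns the germ of each $g_k$ at that point. This includes its value and all derivatives or supergradients that exist there. Algorithms may be adaptive and randomized.

**Theorem 5.1** *Let $m\ge3$ and $q\le1/10$. There is a family of instances with $n=1$ and one performance function, satisfying Assumption 4.1 with $\rho_0=1/4$, whose safe sets contain the open unit ball, with the following property. An algorithm that performs either task below with probability at least $2/3$ on every instance must use at least $2N^*/3$ evaluations in the worst case:*

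(i) *estimating $\min\{p(0),2q\}$ within $q/8$;*

(ii) *finding a $1/8$-solution of $(\mathbf P)$.*

*Proof* Let $X=[0,1]$, $c(x)=x$, and $x_0=3/4$. Define $\lambda_1,\lambda_2>0$ by

$$T\big((1+\lambda_1/2)R\big)=Q\big((1+\lambda_2/2)\beta\big)=q/4.$$

The Gaussian isoperimetric inequality [18] gives $T(R+t)\le Q(\beta+t)$ for $t\ge0$. Since $R>\beta$, it follows that $\lambda_1\le\lambda_2$. For $\theta\in\mathbb B$, consider the concave functions

$$g^0(x,u)=\min\Big\{\frac12,\ 1+\lambda_1x-\frac{\|u\|}R\Big\},\qquad g^\theta(x,u)=\min\Big\{g^0(x,u),\ 1+\lambda_2x-\frac{\theta^Tu}\beta\Big\}.$$

Their safe sets contain the open unit ball because $\beta>1$. Their failure probabilities $p^0$ and $p^\theta$ are at most $q/2$ on $[1/2,1]$. Also, $p^0(0)=q$.

The failing half-space of $g^\theta$ is disjoint from $\{\theta^Tu\le0\}$. By log-concavity of $Q$ and $T$, for $x\in[0,1/2]$,

$$p^\theta(x)\ge Q\big((1+\lambda_2x)\beta\big)+\tfrac12T\big((1+\lambda_1x)R\big)\ge\tfrac32\,16^{-x}q.$$

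This exceeds $q$ on $[0,1/8]$. Hence, in either task, no answer is correct for both $g^0$ and $g^\theta$.

The germs of $g^0$ and $g^\theta$ at $(x,u)$ agree unless $u\ne0$ and $\theta^Tu\ge\beta\|u\|/R$. Draw $\theta$ from $\sigma$, and run an algorithm with at most $N$ evaluations on both functions, using the same random seed. Its queries on $g^0$ are independent of $\theta$. By Lemma 2.1(i), the two runs differ with probability at most

$$NS(\beta/R)\le N/(2N^*).$$

Both runs are correct with probability at least $1/3$. Therefore $N\ge2N^*/3$. □

The analysis in [1] assumes star-shaped safe sets rather than convex ones. That condition alone does not permit any improvement on the order $1/q$.

**Proposition 5.1** *For smooth performance functions that are positive at the origin and decrease strictly along rays, task* (i) *requires at least $1/(15q)$ evaluations, for every $m\ge3$ and $q\le1/10$.*

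*Proof* Compare $R^2-\|u\|^2$, whose failure probability is $q$, with

$$R^2-\|u\|^2-R^2\chi_1(\|u\|)\,\chi_2(\theta^Tu/\|u\|).$$

Here $\chi_1$ and $\chi_2$ are smooth and nondecreasing, with values in $[0,1]$. The first vanishes near $0$ and equals $1$ on $[1,\infty)$. The second equals $1$ on a cap of measure $4q$ and vanishes outside a cap of measure $5q$.

The modified failure probability is at least $4qT(1)\ge2q$. Each query distinguishes the two functions with probability at most $5q$. The argument for Theorem 5.1 now applies. □

## 6 Examples

We let $q\to0$, fix the accuracy at $q/8$, and work under Assumption 2.1.

First, suppose that $m$ is fixed. The tail expansions of $Q$ and $T$ give $R^2-\beta^2=\nu\log\beta^2+O(1)$. Hence $N^*$ has order

$$\Big(\frac{\log(1/q)}{\log\log(1/q)}\Big)^{(m-1)/2},$$

and the complexity for series systems is $(\log(1/q))^{(m-1)/2+o(1)}$.

Second, suppose that $m/\log(1/q)\to\infty$. Then $R^2/m\to1$ and $N^*=q^{-1+o(1)}$. No method improves the worst-case exponent of standard Monte Carlo.

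Third, suppose that $2\log(1/q)/m\to\kappa\in(0,\infty)$. Then $\beta^2/m\to\kappa$. By Cramér's theorem, $R^2/m\to t$, where $t>1$ solves $t-1-\log t=\kappa$. For every fixed $d$, Theorems 4.1 and 5.1 show that the complexity is

$$q^{-\omega(\kappa)+o(1)},\qquad\omega(\kappa)=\frac1\kappa\log\frac t{t-\kappa}.\tag{19}$$

Since $t>1+\kappa$, we have $\omega(\kappa)<\kappa^{-1}\log(1+\kappa)$. The next result shows that directional sampling cannot go below the larger exponent.

**Proposition 6.1** *In the third regime, let $\mathcal F=\{u\mid u_1\ge\beta\}$, which has probability $q$. Let $p_N$ be the directional estimator of* [1]*, that is, the mean over $N$ independent uniform directions $w$ of $\phi(w)=T(\beta/w_1)$, with $\phi(w)=0$ if $w_1\le0$. If $N\le q^{-\omega'}$ for a fixed $\omega'<\kappa^{-1}\log(1+\kappa)$, then $p_N/q\to0$ in probability.*

*Proof* Choose $a\in(0,\sqrt{\kappa/(1+\kappa)})$ with $-\log(1-a^2)>\kappa\omega'$. By Lemma 2.1(i), $NS(a)\to0$. So, with probability tending to one, all sampled directions satisfy $w_1\le a$.

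Conditionally on $u_1\ge\beta$, we have $u_1^2/\|u\|^2\to\kappa/(1+\kappa)$ in probability. Hence

$$\int_{\{w_1\le a\}}\phi\,d\sigma=\mathbb P\big[u_1\ge\beta,\ u_1\le a\|u\|\big]=o(q).$$

Markov's inequality completes the proof. □

**Table 1** Exponents of $1/q$, rounded to two decimals

| Limit of $m/\log(1/q)$ | 0.5 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Directional sampling (lower bound) | 0.40 | 0.55 | 0.69 | 0.81 | 0.91 |
| Optimal exponent (19) | 0.21 | 0.29 | 0.38 | 0.48 | 0.60 |

## 7 Conclusions

For series systems with convex safe sets, the number $N^*$ gives the evaluation complexity of a failure probability constraint up to a factor $(N^*)^{o(1)}$, uniformly in the dimension and the reliability level. It also governs design under Assumption 4.1 and, with a larger factor, estimation for general systems under Assumption 2.1. In this sense, no such failure domain is substantially harder to assess than a ball with one hidden cap removed.

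These are worst-case results. The constants and the powers of $1/\epsilon$ have not been optimized, and the algorithm has not been tested numerically. We do not know whether the factor $\exp(Cd\log^2\Omega)$ can be replaced by $\Omega^{Cd}$.

## Appendix

*Proof of Lemma 2.1* First, consider (i). The ratio of area to volume is $2\sqrt\pi\,\Gamma((m+1)/2)/\Gamma(m/2)\le\sqrt{2\pi m}$, where $\Gamma$ here denotes the gamma function. With $b^2=1-a^2$, projection of the cap gives

$$S(a)=\frac{b^\nu}{\mathrm{area}(\mathbb B)}\int_{\{y\in\mathbb R^\nu:\ \|y\|\le1\}}(1-b^2\|y\|^2)^{-1/2}dy.$$

The integrand lies between its values at $b=0$ and $b=1$. Since $S(0)=1/2$, both bounds follow.

Part (ii) holds because the hazard rate of the chi-square distribution with $m\ge3$ degrees of freedom increases to $1/2$.

For the rest, note that $\beta>1$ and $e^{-\beta^2/2}/(6\beta)\le q\le e^{-\beta^2/2}$. Gaussian concentration [18] gives $R\le\sqrt m+\sqrt{2\log(1/q)}\le\sqrt m+C\beta$. Hence

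$$\Lambda\ge\frac{\nu\beta^2}{2R^2}\ge\frac{\min\{m,\beta^2\}}C.\tag{20}$$

This proves (iii) when $\beta^2\le m$. It also shows that $\min\{m,\beta^2\}\le C\Omega$ for $d=1$. For $d\ge2$, the same bound follows from $\beta^2\le2\log(1/q)$.

Now let $t=\beta^2/m>1$. The Chernoff bound $q\le(eR^2/m)^{m/2}e^{-R^2/2}$ yields

$$R^2-\beta^2\le m\log(eR^2/m)+2\log(6\beta)\le Cm\log(1+t).$$

Therefore $\Lambda\ge\frac\nu2\log\big(t/(C\log(1+t))\big)$. Using this for large $t$ and (20) for bounded $t$, we obtain, for all $m$ and $q$,

$$m\log(1+\beta^2/m)\le C\Lambda.\tag{21}$$

Since $R^2\le C\beta^2$ when $t>1$, this completes (iii).

If $m>\beta^6$, then $R^2\le m(1+C\beta^{-2})$ and $\nu\ge m(1-\beta^{-2})$. By (20), $\Lambda\ge\beta^2/2-C$. Thus $1/q\le C\beta N^*\le C\Omega N^*$, which is (iv).

If $m\le\beta^6$, then $m\le\min\{m,\beta^2\}^3\le C\Omega^3$ and $R\le C\beta^3$. For $d\ge2$, this gives $R\le\Omega^C$. For $d=1$, (21) gives $\log R\le C\log(1+\beta^2)\le C\Lambda$. This proves (v).

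Finally, $\ell(r_{\min})\le\log(1/q)$. This proves (vi) unless $d=1$ and $\beta^2>m$. In that case, $\beta^2-r_{\min}^2\le2\log2$, because $Q(r)e^{r^2/2}$ decreases. By (ii) and (iii),

$$\ell(r_{\min})\le(R^2-r_{\min}^2)/2\le C\Omega.\qquad\square$$
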